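\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Minimal sensor suites for cooperative visual-inertial\\ structure from motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents that observe only each other, each carrying a three-axis accelerometer, a three-axis gyroscope and a monocular camera, produce sixteen scalar signals. Martinelli showed that the twelve inertial signals and one camera signal make the relative state and the inertial biases locally observable. This paper decides which of the $2^{16}$ subsets of signals suffice, the missing signals being unknown functions of time. We assume smooth generic motion and noise-free sensors with known mounting and unknown constant inertial biases.

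The absolute scale is observable over short time intervals if and only if at least thirteen signals are available, and at least five of them come from the accelerometers. In that case the relative position, velocity and orientation, all the biases and all the missing signals are globally determined: they are rational functions of finitely many derivatives of the measurements. Otherwise the scale is lost even when the biases are known, and the relative orientation is observable exactly when at least nine of the ten gyroscope and camera signals are available. In particular, one agent needs no gyroscope if both have a camera. For that suite, with known biases, we give an explicit solution by a linear system in five unknowns.
\end{abstract}

\tableofcontents

\section{Introduction}\label{SecIntro}

The state of a single agent with a camera and an inertial measurement unit (IMU) can be computed in closed form from observations of point features \cite{IJCV}. In \cite{Source}, Martinelli studied two agents that see no external feature and measure only the bearing of each other; see also \cite{AURO}. Using the rank condition of \cite{HK}, he proved that the relative position, velocity and orientation and the twelve inertial biases are locally weakly observable. This holds even with one linear camera, which delivers a single angle. He also gave a closed-form solution for unbiased sensors, and estimated the gyroscope biases by a non-convex minimization.

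The problem was later reduced to a small polynomial system \cite{Analytic}, and its singular and minimal cases were studied in \cite{Singular}. Lai, Guo and Wu \cite{Lai} analyzed two biased IMUs with relative position or pose measurements, under general and special motions. Melis, Bouazza, Berkane and Hamel \cite{Melis} obtained uniform observability conditions and an observer for two unbiased IMUs with position or bearing measurements. These works use two complete IMUs. Missing inertial axes act as unknown inputs, and have been studied for a single agent observing fixed features \cite{FnT}. There are also general procedures for testing the local observability of a given system with unknown inputs \cite{UIO}; see \cite{UID} for recent work on minimal sensing. We know of no classification of the sufficient sensor sets in the cooperative case.

The question answered here is: \emph{which of the sixteen scalar signals are needed to recover the absolute scale and the rest of the state?} For generic motion over a short interval, the exact condition is to have thirteen signals, at least five of them from the accelerometers. This improves the observability theorem of \cite{Source} in three ways.

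\begin{itemize}
\item That theorem covers the $15$ suites with two complete IMUs and some camera signal. The condition above holds for $512$ suites, some with only nine inertial axes.
\item The condition is necessary. All the other suites lose the scale, and we determine which of them keep the relative orientation.
\item Observability is global. The state, including the gyroscope biases, is a rational function of the measurements and their derivatives.
\end{itemize}

The idea of the proof is as follows. A motion consists of twelve free functions of time, so thirteen signals obey a differential relation. The accelerometer coefficients of the linearized relation express the same vectors in the two local frames. These vectors span at least a plane, and so they reveal the relative rotation. A count of free functions then excludes every other ambiguity.

We use the differential-algebraic approach to observability of Diop and Fliess \cite{DF}. Its global form, and the idea of reading unknowns from relations among measured signals, are familiar from identifiability theory \cite{LG,HOPY}. The linearization uses Johnson's K\"ahler differentials \cite{Johnson}.

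Section \ref{SecSystem} defines the system and section \ref{SecObs} states the classification. Section \ref{SecCFS} gives the explicit solution for an agent without a gyroscope, and section \ref{SecLim} describes the limits of the results. The classification is proved in the appendices.

\section{The system}\label{SecSystem}

A prime denotes the time derivative, and $[v]_\times w=v\times w$. For the agents $i=1,2$ we use the following notation.

\begin{itemize}
\item $Q_i\in SO(3)$ maps local coordinates to global ones. The local angular velocity $\Omega^i$ is defined by $Q_i'=Q_i[\Omega^i]_\times$.
\item $d\ne0$ is the vector from agent 1 to agent 2 in the global frame.
\item $f_i$ is the acceleration of agent $i$ minus gravity, in the global frame, and $A^i=Q_i^Tf_i$. Thus $f_2=f_1+d''$.
\item $R=Q_1^Td$, $V=Q_1^Td'$ and $O=Q_1^TQ_2$ are the relative position, velocity and orientation.
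\end{itemize}

A \emph{motion} is a $C^\infty$ curve $(Q_1,Q_2,d,f_1)$. Each agent has eight scalar \emph{channels}:
\begin{equation}\label{EqChannels}
\begin{aligned}
&\text{three accelerometer channels} & y_s&=e_s\cdot A^i,\\
&\text{three gyroscope channels} & y_s&=e_s\cdot \Omega^i,\\
&\text{two camera channels} & y_s&=\frac{\ell_j\cdot Q_i^Td}{\ell_0\cdot Q_i^Td},\qquad j=1,2.
\end{aligned}
\end{equation}
The three axes $e_s$ of each inertial sensor form a known basis of $\R^3$, and so do the vectors $\ell_0,\ell_1,\ell_2$ of each camera. These six bases are arbitrary. Coordinate axes give the model of \cite{Source}, whose first camera delivers $R_x/R_z$ and $R_y/R_z$. A camera channel measures $y_s$. An inertial channel measures $y_s+b_s$, where the bias $b_s$ is an unknown constant.

A \emph{suite} $S$ is a subset of the sixteen channels. We consider motions along which its camera channels are defined. Gyroscope and camera channels are called \emph{angular}. We write $N_a\le6$ for the number of accelerometer channels in $S$, and $N_\theta\le10$ for the number of angular channels in $S$.

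\section{Observable state}\label{SecObs}

\subsection{Definitions}

Let $\cP$ be the ring of real polynomial functions of $Q_1,Q_2$ and of $\Omega^1,\Omega^2,d,f_1$ and their derivatives. It is an integral domain, and we denote its field of fractions by $K$. Every scalar motion variable above belongs to $K$.

We call $\xi\in K$ \emph{observable} if
\begin{equation}\label{EqRational}
P_0\,\xi=P_1,\qquad P_0\ne0\ \text{in }K,
\end{equation}
where $P_0,P_1$ are real polynomials in the camera channels of $S$ and in the derivatives of order at least one of all channels of $S$. These arguments are measured, and they do not depend on the biases. A bias $b_s$ is called observable if $y_s$ is, since it is then found by subtraction.

Identity \eqref{EqRational} holds along every motion. Suppose $P_0(t)\neq0$. Then any other motion, with any biases, that gives the same measurements near $t$ has the same $\xi(t)$. The condition $P_0(t)\ne0$ is open and dense in finitely many derivatives of the motion at $t$.

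We call $\xi\in\cP$ \emph{unobservable} if there is a nonzero $\Delta\in\cP$ with the following property. Take any motion on an interval $[t_A,t_B]$ along which $\Delta$ has no zero. Then this motion belongs to a smooth one-parameter family of motions with identical functions $y_s$, $s\in S$, in which $\xi(t_A)$ takes all values near its original one. This ambiguity persists when the biases are known.

\subsection{The classification}

\begin{theorem}\label{ThmMain}
Let $S$ be any suite, with any choice of the sensor bases.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{EqCondition}
N_a\ge5\qquad\text{and}\qquad N_a+N_\theta\ge13,
\end{equation}
then all components of $R,V,O,\Omega^1,\Omega^2,A^1,A^2$, and the biases of all inertial channels in $S$, are observable.
\item[(b)] If \eqref{EqCondition} fails, then $|R|^2$ is unobservable.
\item[(c)] Suppose that \eqref{EqCondition} fails. If $N_\theta\ge9$, then $O,\Omega^1,\Omega^2$, the gyroscope biases and the ratios of the components of $R$ are observable. If $N_\theta\le8$, then some entry of $O$ is unobservable.
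\end{enumerate}
\end{theorem}

The positive statements are proved in appendix \ref{AppPos} and the negative ones in appendix \ref{AppNeg}.

The quantities in (a) determine the motion up to a constant rotation of $(Q_1,Q_2,d,f_1)$, which no channel can detect. So a suite that observes the scale observes everything that all sixteen channels do.

Condition \eqref{EqCondition} holds for $176$ suites with $N_a=6$ and for $6\cdot56=336$ suites with $N_a=5$. Of these, $390$ are minimal. In practical terms, with $c\ge1$ camera channels one may remove any $c-1$ inertial axes, provided that at most one of them is an accelerometer axis, and one may not remove more. Thus the linear-camera suite of \cite{Source} is minimal. The second camera adds nothing to the observable state when both IMUs are complete, but it raises the number of dispensable inertial axes from one to three.

\section{Closed-form solution}\label{SecCFS}

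For every suite satisfying \eqref{EqCondition}, Theorem \ref{ThmMain} shows that formulas $\xi=P_1/P_0$ exist which need no initialization and no bias calibration. In principle they can be computed. For bounded degree and derivative order, \eqref{EqRational} is linear in the coefficients of $P_0$ and $P_1$, and one raises the bounds until a solution with $P_0\neq0$ appears.

This section gives a small explicit solution for the suite that lacks only the gyroscope of agent 2. Here we assume that the biases are known and that each camera gives the oriented direction of the other agent.

\subsection{The solution}

Integrate the gyroscope of agent 1 from $Q_1(t_A)=I$. The measurements then provide $f_1$, $u=d/|d|$ and $\nu=Q_2^Tu$. Consider the scalar linear equation
\begin{equation}\label{EqRadial}
\lambda''=|u'|^2\lambda+\nu\cdot A^2-u\cdot f_1 .
\end{equation}
Let $\lambda_0$ be its solution with zero initial data at $t_A$. Let $\lambda_1,\lambda_2$ solve $\lambda''=|u'|^2\lambda$ with initial data $(1,0)$ and $(0,1)$. Put
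\[
G_0=f_1+(\lambda_0u)'',\qquad G_1=(\lambda_1u)'',\qquad G_2=(\lambda_2u)''.
\]
For chosen times $t_j$, define the rows of a matrix $\Xi$ and a vector $b$ by
\[
\Xi_j=\big(2G_0\!\cdot\! G_1,\ 2G_0\!\cdot\! G_2,\ |G_1|^2,\ 2G_1\!\cdot\! G_2,\ |G_2|^2\big)(t_j),
\qquad b_j=\big(|A^2|^2-|G_0|^2\big)(t_j).
\]

\begin{theorem}\label{ThmCFS}
Under the assumptions of this section, the initial distance $x_1=|d|(t_A)$ and its rate $x_2=|d|'(t_A)$ satisfy
\begin{equation}\label{EqLinear}
\Xi\,(x_1,\ x_2,\ x_1^2,\ x_1x_2,\ x_2^2)^T=b .
\end{equation}
Under an open and dense condition on finitely many derivatives of the motion at $t_A$, every interval $[t_A,t_B]$ with $t_B>t_A$ contains five times for which $\Xi$ is invertible.
\end{theorem}

After solving \eqref{EqLinear}, one has
\begin{equation}\label{EqRecover}
d=(\lambda_0+x_1\lambda_1+x_2\lambda_2)u,\qquad f_2=G_0+x_1G_1+x_2G_2 .
\end{equation}
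This gives $R$ and $V$. Wherever $u\times f_2\ne0$, the equations $Q_2\nu=u$ and $Q_2A^2=f_2$ give $Q_2$, and hence $O$.

\subsection{Analytic derivation}

Write $d=\lambda u$. Then $u\cdot d''=\lambda''-|u'|^2\lambda$ and $u\cdot f_2=\nu\cdot A^2$, so $\lambda$ solves \eqref{EqRadial}. Linearity gives \eqref{EqRecover}, and $|f_2|^2=|A^2|^2$ gives \eqref{EqLinear}.

The Wronskian at $t_A$ of the five functions in a row of $\Xi$ is an analytic function of finitely many derivatives of the motion, on a connected domain. To see that it is not identically zero, take $t_A=0$ and $d=(\cos t,\sin t,0)$. Then $G_1=2\sinh t\,u'$ and $G_2=2\cosh t\,u'$. Since $f_2$ is free, \eqref{EqRecover} lets us arrange $G_0=e^{4t}u'$. The five functions are then a basis of the span of $e^{5t},e^{3t},e^{2t},1,e^{-2t}$, so their Wronskian is nonzero.

Whenever the Wronskian is nonzero at $t_A$, the five functions are linearly independent on $[t_A,t_B]$. Their values at five suitable times then form an invertible matrix. This proves Theorem \ref{ThmCFS}.

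\section{Limitations}\label{SecLim}

The results concern exact, continuous-time measurements, constant biases and known mounting. As in \cite{Source}, the sensors of an agent share one origin. The formulas use derivatives of the measurements, and we do not analyze their sensitivity to noise. For a general suite we do not bound the order or degree of $P_0$ and $P_1$, and we do not list the exceptional motions.

The negative statements apply to intervals on which $\Delta$ does not vanish. These include all sufficiently short intervals around a generic instant. They make no claim about records that cross a zero of $\Delta$, or about agents known to obey additional motion constraints.

\section{Conclusion}

For two agents in generic motion that observe only each other, thirteen channels including at least five accelerometer axes are necessary and sufficient to obtain the absolute scale over a short interval. The same condition gives the whole relative state and the constant biases, globally and rationally. When it fails, nine angular channels are necessary and sufficient for the relative orientation. Formulas of low order for all the minimal suites, and a classification for three or more agents, remain to be found.

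\appendix

\section{Fundamental equations}\label{AppFund}

\subsection{Algebraic setting}

The time derivative makes $K$ a differential field. It is generated by twelve differentially independent elements: the Cayley parameters of $Q_1,Q_2$ and the components of $d,f_1$. Angle brackets denote a generated differential field. We use the following standard facts in characteristic zero \cite{Kolchin,Johnson}.

\begin{itemize}
\item[(D1)] Differential transcendence degree is additive in towers. Differentially independent elements remain so after a differentially algebraic extension of the base field, such as adjoining constants. A finitely generated differential extension is differentially algebraic if and only if it is finitely generated as a field extension.
\item[(D2)] Let $C\subset E$ be differential fields, and let $\delta$ be the K\"ahler differential of $E$ over $C$. Elements of $E$ are algebraically independent over $C$ if and only if their differentials are linearly independent over $E$. The derivative extends to differentials, with $(\delta\xi)'=\delta(\xi')$.
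\item[(D3)] Let $F\subset K$ be a differential subfield and $\xi\in K\setminus F$. Then there are a differential field $E\supset K$ and a differential embedding $K\to E$ that fixes $F$ and moves $\xi$.
\end{itemize}

For (D3), note that $K\otimes_FK$ is reduced, so its zero ideal is an intersection of prime differential ideals. One of them avoids the nonzero element $\xi\otimes1-1\otimes\xi$. Take for $E$ the fraction field of the quotient.

From now on, equalities and linear independence are understood over $K$ or an extension of it.

\subsection{The sensor directions}

Let $e_s^*$ denote the basis dual to the axes of an inertial sensor. For a camera channel $s$ of agent $i$, put $k_s=Q_i(\ell_0\times\ell_j)$, and let $\bar s$ be the other channel of that camera. To every angular channel of agent $i$, whether or not it is in $S$, attach two vectors:
\[
\begin{array}{lll}
\text{gyroscope:}& w_s=Q_ie_s,& z_s=Q_ie_s^*,\\[2pt]
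\text{camera:}& w_s=d\times(k_s\times d),\quad& z_s=k_{\bar s}\times d .
\end{array}
\]
Two elementary observations will be used several times.

\begin{itemize}
\item[(G1)] If $v,k$ are nonzero vectors fixed in one agent, then $|d|^2(v\cdot k)-(v\cdot d)(k\cdot d)\ne0$. Indeed, a nonzero product of two linear forms in $d$ is not a multiple of $|d|^2$.
\item[(G2)] For $i=1,2$, let $v_i$ be built by cross products from $d$ and vectors fixed in agent $i$. If $v_i\times d\neq0$ for both $i$, then $\det(d,v_1,v_2)\ne0$. Indeed, turning agent 2 about $d$ turns $v_2$ and leaves $v_1$ unchanged.
\end{itemize}

\begin{lemma}\label{LemGeo}
(i) Any three of the five vectors $w_s$ of one agent are independent.
(ii) For any two distinct angular channels $s,r$, we have $\det(d,z_s,z_r)\ne0$.
\end{lemma}

\begin{proof}
(i) Three gyroscope axes form a basis. For two gyroscope axes and a camera channel, apply (G1) with $v$ the cross product of the two axes. The two camera vectors span $d^\perp$, which contains no gyroscope axis.

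(ii) For different agents use (G2). For one agent, the case of two gyroscope channels is clear. Two camera channels give $\pm|d|^2\det(d,k_s,k_r)\neq0$. One channel of each kind gives the expression in (G1), up to sign.
\end{proof}

\subsection{The adjoint equations}

Let $E\supset K$ be a differential field, and take differentials over a field of constants $C$ with $\R\subset C\subset E$. Define $\varphi_i$ by $\delta Q_i=[\varphi_i]_\times Q_i$. By (D1) and (D2), the twelve components of $\varphi_1,\varphi_2,\delta d,\delta f_1$ and all their derivatives are linearly independent over $E$. Linearizing \eqref{EqChannels} gives
\begin{equation}\label{EqVar}
\delta y_s=
\begin{cases}
Q_ie_s\cdot(\delta f_i-\varphi_i\times f_i)&\text{accelerometer},\\
Q_ie_s\cdot\varphi_i'&\text{gyroscope},\\
n_s\cdot(\delta d-\varphi_i\times d)&\text{camera},
\end{cases}
\qquad n_s=\frac{k_s\times d}{(\ell_0\cdot Q_i^Td)^2}.
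\end{equation}
We study identities of the form
\begin{equation}\label{EqRelation}
\sum_{s\in S}L_s\,\delta y_s=\rho\,d\cdot\delta d+\sigma\,d\cdot(\varphi_2-\varphi_1),
\qquad(\rho,\sigma)\in\{(0,0),(1,0),(0,1)\},
\end{equation}
where the $L_s$ are linear differential operators with coefficients in $E$.

Let $\psi$ be a differential indeterminate, and let $M$ be the space of finite sums $\sum a_j\psi^{(j)}$ with $a_j\in E$. The \emph{degree} of an element of $M$ or $M^3$ is the largest $j$ that occurs, with $\deg0=-\infty$. Differentiation raises the degree by one and preserves the leading coefficient. In particular, it is injective.

Put $\mu_s=L_s^*\psi\in M$, where $L^*$ is the formal adjoint, defined by $(a\partial^j)^*\psi=(-\partial)^j(a\psi)$. Summing over the channels of agent $i$ in $S$, set
\[
p_i=\sum_{\rm accelerometer}\mu_sQ_ie_s,\qquad
m_i=\sum_{\rm gyroscope}\mu_sQ_ie_s,\qquad
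c_i=\sum_{\rm camera}\mu_sn_s .
\]
Insert \eqref{EqVar} and $\delta f_2=\delta f_1+\delta d''$ in \eqref{EqRelation}. The operators acting on each of the twelve independent differentials must agree on the two sides. Applying their adjoints to $\psi$, we obtain $p_2=-p_1=:p$ and
\begin{align}
p''+c_1+c_2&=\rho\psi\,d,\label{EqP}\\
m_1'+d\times c_1&=f_1\times p+\sigma\psi\,d,\label{EqM1}\\
m_2'+d\times c_2&=-f_2\times p-\sigma\psi\,d.\label{EqM2}
\end{align}
Since $d\cdot c_i=0$, equation \eqref{EqP} gives
\begin{equation}\label{EqDP}
d\cdot p''=\rho|d|^2\psi .
\end{equation}
Adding \eqref{EqM1} and \eqref{EqM2} and using \eqref{EqP} gives $(m_1+m_2)'=d\times p''-d''\times p$. Since differentiation is injective,
\begin{equation}\label{EqSum}
m_1+m_2=d\times p'-d'\times p .
\end{equation}
Finally, each channel $s$ of agent $i$ that is missing from $S$ imposes one condition:
\begin{equation}\label{EqMissing}
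\begin{cases}
a\cdot p=0,\ \text{where }a=Q_ie_s^*,&\text{accelerometer},\\
z_s\cdot m_i=0&\text{gyroscope},\\
z_s\cdot(d\times c_i)=0&\text{camera}.
\end{cases}
\end{equation}
The last condition holds because $c_i$ is then a multiple of $z_s$.

\begin{lemma}\label{LemPzero}
If $N_\theta\le8$ and \eqref{EqRelation} holds with $p=0$, then $\rho=\sigma=0$ and all the $L_s$ vanish.
\end{lemma}

\begin{proof}
Equation \eqref{EqDP} gives $\rho=0$. Hence $c_2=-c_1$, $m_2=-m_1$ and $d\times c_1=-m_1'+\sigma\psi d$. Suppose that $m_1\neq0$, with leading coefficient $v$. Then $d\times c_1$ has leading coefficient $-v$, so $d\cdot v=0$. At least two angular channels are missing, and \eqref{EqMissing} gives $z_s\cdot v=0$ for each of them. This contradicts Lemma \ref{LemGeo}(ii).

So $m_1=0$. The scalar product with $d$ gives $\sigma=0$. Then $d\times c_1=0$ and $d\cdot c_1=0$, so $c_1=0$. The vectors in each sum defining $p_i,m_i,c_i$ are independent. Hence all $\mu_s$, and all $L_s$, vanish.
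\end{proof}

\begin{lemma}\label{LemPlane}
If $p\in M^3$ is nonzero and $d\cdot p''=0$, then the coefficients of $p$ span at least a plane.
\end{lemma}

\begin{proof}
Otherwise $p=\chi v$ with $0\ne\chi\in M$ and $0\neq v\in E^3$. The elements $\chi,\chi',\chi''$ are independent over $E$, so $d\cdot v=d\cdot v'=d\cdot v''=0$. Differentiating gives $d'\cdot v=d'\cdot v'=0$, and then $d''\cdot v=0$. This is impossible, because $d,d',d''$ form a basis.
\end{proof}

\section{Observability with bias}\label{AppPos}

We prove Theorem \ref{ThmMain}(a) and the first half of (c). Adding channels preserves observability, and all inertial biases follow once the corresponding $\Omega^i,A^i$ are known. It is therefore enough to treat two kinds of suite:
\begin{itemize}
\item[(I)] thirteen channels with $N_a\ge5$, so that $N_\theta\in\{7,8\}$;
\item[(II)] nine angular channels and no accelerometer channel.
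\end{itemize}

Let $F\subset K$ be the differential field generated over $\R$ by the camera channels of $S$ and the first derivatives of its inertial channels. The observable elements are exactly those of $F$. Consider a differential embedding $\xi\mapsto\tilde\xi$ of $K$ into some $E\supset K$ that fixes $F$. By (D3), it suffices to show that every such embedding fixes the stated quantities.

Let $C$ be the field of constants of $E$. We have $\tilde y_s=y_s$ for the camera channels in $S$, and $\tilde y_s-y_s\in C$ for the inertial ones. Thus $\delta\tilde y_s=\delta y_s$ for all $s\in S$. The images of the twelve generators of $K$ are again differentially independent, so appendix \ref{AppFund} applies to both copies of the motion.

\subsection{The relative orientation}

\begin{lemma}\label{LemO}
In cases (I) and (II), $\tilde O=O$.
\end{lemma}

\begin{proof}
In case (I), the thirteen $\delta y_s$ are obtained from twelve differentials by operators of order at most two. So \eqref{EqRelation} has a nonzero solution with $\rho=\sigma=0$. Indeed, operators $L_s$ of order at most $j$ have $13(j+1)$ coefficients, subject to at most $12(j+3)$ linear equations, and we may take $j$ large. By Lemma \ref{LemPzero}, $p\neq0$. By Lemma \ref{LemPlane}, its coefficients span at least a plane.

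The same operators annihilate the $\delta\tilde y_s$. The vectors $\pi_i=Q_i^Tp_i=\sum\mu_se_s$ depend only on the operators and the sensor axes. The equation $p_1=-p_2$, applied to both motions, gives
\[
O\pi_2=-\pi_1=\tilde O\pi_2 .
\]
Hence $O$ and $\tilde O$ agree on a plane.

In case (II), the nine $\delta y_s$ are obtained from eight differentials: $\varphi_1,\varphi_2$ and the two components of $\delta d$ orthogonal to $d$. Again there is a nonzero relation with $\rho=\sigma=0$. Now $p=0$, $m_2=-m_1$, $c_2=-c_1$ and $d\times c_1=-m_1'$. So $m_1\neq0$ and $d\cdot m_1'=0$. Suppose that $m_1=\chi v$ with $\chi\in M$ and $v\in E^3$. Then $d\cdot v=d\cdot v'=0$, whence $d'\cdot v=0$. The missing angular channel gives $z_s\cdot v=0$. But $\det(d,d',z_s)\ne0$, since $d\times z_s$ is nonzero and does not involve $d'$. Thus the coefficients of $m_1$ span at least a plane. Using $Q_i^Tm_i$ in place of $\pi_i$, we again find that $O$ and $\tilde O$ agree on a plane.

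It remains to check that an element of $SO(3,E)$ fixing a plane pointwise is the identity; note that $E$ need not be a real field. Write the element as $I+vw^T$ with $w\ne0$. Orthogonality reads $vw^T+wv^T+(v\cdot v)ww^T=0$. It forces $v=\kappa w$ and $\kappa(2+\kappa\,w\cdot w)=0$. Determinant one gives $\kappa\,w\cdot w=0$. Hence $\kappa=0$.
\end{proof}

\subsection{The remaining state}

By Lemma \ref{LemO}, the rotation $W=Q_i\tilde Q_i^T$ does not depend on $i$. Differentiating it gives $W'=-[\omega]_\times W$, where
\begin{equation}\label{EqOmega}
\omega=Q_1(\tilde\Omega^1-\Omega^1)=Q_2(\tilde\Omega^2-\Omega^2).
\end{equation}
Put $D=W\tilde d$ and $\nabla v=v'+\omega\times v$. Then $Q_i^TD=\tilde Q_i^T\tilde d$ and $W\tilde d''=\nabla^2D$. Consequently
\begin{gather}
(k_s\times d)\cdot D=0\quad\text{for every camera channel }s\in S,\label{EqCam}\\
\nabla^2D-d''=Q_2(\tilde A^2-A^2)-Q_1(\tilde A^1-A^1).\label{EqAcc}
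\end{gather}
If $S$ has at least two camera channels, then \eqref{EqCam} and Lemma \ref{LemGeo}(ii) give $D=\kappa d$ for some $\kappa\in E$. We also need the following fact.

\begin{itemize}
\item[($*$)] Suppose that $Q_1v_1=Q_2v_2$, that one of the $v_i$ lies in $C^3$, and that the other has a constant component along some nonzero $e\in\R^3$. Then $v_1=v_2=0$.
\end{itemize}

To prove it, say $v_1\in C^3$. Then $Oe\cdot v_1\in C$. Since $O$ is a generic point of $SO(3)$ over $C$, this function of $O$ is constant on $SO(3)$. As $Oe$ sweeps a sphere, $v_1=0$.

In case (II) there are at least five gyroscope channels and three camera channels. So ($*$) and \eqref{EqOmega} give $\omega=0$, and $\tilde R=\kappa R$. This proves the first half of Theorem \ref{ThmMain}(c).

Now consider case (I), and put $E_0=C\langle Q_1,Q_2\rangle$. The three components of $d$ are differentially independent over $E_0$. There are at least three gyroscope channels, any three axes $Q_ie_s$ of such channels are independent, and $Q_ie_s\cdot\omega\in C$ for each of them. Hence $\omega\in E_0^3$. At most one accelerometer channel is missing, so \eqref{EqAcc} takes the form
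\begin{equation}\label{EqAcc2}
\nabla^2D-d''=B+\tau a,\qquad B,a\in E_0^3,\quad a\neq0,\quad\tau\in E.
\end{equation}
Here $a$ is as in \eqref{EqMissing}. If no accelerometer channel is missing, we take $\tau=0$ and any nonzero $a\in E_0^3$. We claim that $D=d$ and $\omega=0$.

\medskip\noindent\emph{At least two camera channels.}
Substitute $D=\kappa d$ in \eqref{EqAcc2}. The coefficient of $d''$ is $\kappa-1$. If $\kappa\ne1$, the equation expresses $d''$ in terms of $d,d'$ over $E_0\langle\kappa,\tau\rangle$. Then $d$ is differentially algebraic over a field of differential transcendence degree at most two over $E_0$. This contradicts the independence of its three components. So $\kappa=1$, and
\[
2\omega\times d'+\omega'\times d+\omega\times(\omega\times d)=B+\tau a .
\]
The cross product with $a$ is a polynomial identity in $d,d'$ over $E_0$. Its terms in $d'$ give $[a]_\times[\omega]_\times=0$. A nonzero $[\omega]_\times$ has rank two, while the kernel of $[a]_\times$ is a line. Hence $\omega=0$.

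\medskip\noindent\emph{One camera channel.}
All twelve inertial channels are then present. So $\tau=0$, and $\omega=0$ by ($*$). The vector $\varepsilon=D-d$ satisfies $\varepsilon''=B$. It is differentially algebraic over $E_0$, so $d$ remains independent over $E_0\langle\varepsilon\rangle$. Equation \eqref{EqCam} reads $d\cdot(\varepsilon\times k_s)=0$, and therefore $\varepsilon=\kappa k_s$ for some $\kappa\in E$.

Let the camera be on agent $i$. Write $k_s=Q_ik$ with $k\in\R^3$, and $\Omega=\Omega^i$. In the local frame, $\varepsilon''=B$ becomes
\[
\kappa''k+2\kappa'\,\Omega\times k+\kappa\,\Omega'\times k+\kappa\,\Omega\times(\Omega\times k)=Q_i^TB\in C(O)^3 .
\]
Suppose that $\kappa\ne0$. This equation, together with $k\cdot\Omega'=(k\cdot\Omega)'$, expresses $\Omega'$ as a polynomial in $\Omega$ over the field $C\langle O,\kappa,k\cdot\Omega\rangle$. So $\Omega$ is differentially algebraic over that field. The same follows for $Q_i$, since $Q_i'=Q_i[\Omega]_\times$, and then for all of $E_0$. But that field has differential transcendence degree at most five over $C$, whereas $E_0$ has degree six. Hence $\kappa=0$, and the claim is proved.

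\medskip
We now have $\tilde R=R$ and $\tilde\Omega^i=\Omega^i$. Since $V=R'+\Omega^1\times R$, also $\tilde V=V$. The left side of \eqref{EqAcc} vanishes, and ($*$) gives $\tilde A^i=A^i$ because $N_a\ge5$. This proves Theorem \ref{ThmMain}(a).

\section{The insufficient suites}\label{AppNeg}

We prove Theorem \ref{ThmMain}(b) and the second half of (c). In this appendix $E=K$ and $C=\R$.

\subsection{The linearized problem}

\begin{lemma}\label{LemNoP}
Suppose that $N_a\le4$, or that $S$ has twelve channels. Then every solution of \eqref{EqRelation} has $p=0$.
\end{lemma}

\begin{proof}
Suppose that $p$ has degree $q\ge0$ and leading coefficient $v\neq0$. By \eqref{EqDP}, $d\cdot v=0$. If two accelerometer channels are missing, their vectors $a$ in \eqref{EqMissing} form a basis together with $d$. This forces $v=0$, a contradiction.

So let $S$ have twelve channels, with $\alpha=6-N_a\in\{0,1\}$. Let $N_i$ be the number of its angular channels on agent $i$, so that $N_1+N_2=6+\alpha$. The problem is symmetric in the agents, and we assume $N_1\le N_2$. Then $N_1\le3$. If $\sigma=1$, then $\rho=0$ and Lemma \ref{LemPlane} gives $q\ge1$. In every case, therefore, $\deg(\sigma\psi d)<q$.

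Let $h=\max(1+\deg m_1,\deg c_1)$. If $h$ is finite, the coefficient of $\psi^{(h)}$ on the left of \eqref{EqM1} is a nontrivial combination of the $N_1$ vectors $w_s$ of agent 1 with $s\in S$. It is nonzero by Lemma \ref{LemGeo}(i). Writing $U$ for the span of these vectors, we conclude that
\begin{equation}\label{EqLead1}
\deg m_1\le q-1,\qquad\deg c_1\le q,\qquad f_1\times v\in U .
\end{equation}
By \eqref{EqSum} and \eqref{EqP}, both $m_2-d\times p'$ and $c_2+p''$ have degree at most $q$. So $m_2$ and $-d\times c_2$ both have leading coefficient $d\times v\ne0$. By \eqref{EqMissing},
\begin{equation}\label{EqLead2}
z_s\cdot(d\times v)=0\quad\text{for each missing angular channel $s$ of agent 2}.
\end{equation}
In particular,
\begin{equation}\label{EqDirection}
v\parallel d\times(z_s\times d)\ \text{ if }N_2=4,\qquad\qquad v\parallel a\times d\ \text{ if }\alpha=1 .
\end{equation}
There are five possibilities for $(N_1,N_2,\alpha)$.

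\medskip\noindent\emph{Case $(3,3,0)$.} The two conditions \eqref{EqLead2} contradict Lemma \ref{LemGeo}(ii).

\medskip\noindent\emph{Case $(1,5,0)$.} Here $f_1\times v$ is a multiple of one vector $w_s$. Since $f_1\cdot w_s\ne0$, this multiple is zero. So $v\parallel f_1$, which contradicts $d\cdot f_1\neq0$.

\medskip\noindent\emph{Case $(3,4,1)$.} By \eqref{EqDirection}, $d\times(z_s\times d)$ is parallel to $a\times d$. By (G2), $a$ belongs to agent 2. The scalar product with $a$ gives $|d|^2(a\cdot z_s)-(a\cdot d)(z_s\cdot d)=0$. By (G1), $s$ is a camera channel, and then $a\cdot(k_{\bar s}\times d)=0$. Hence $a\parallel k_{\bar s}$.

This alignment gives $a\cdot c_2=0$, so $\deg(a\cdot p'')\le q$. On the other hand, $a\cdot p=0$ gives $a\cdot p''=-2a'\cdot p'-a''\cdot p$. Therefore $a'\cdot v=0$. This contradicts $a'\cdot(a\times d)\ne0$.

\medskip\noindent\emph{Cases $(2,4,0)$ and $(2,5,1)$.} Let $n$ be the vector parallel to $v$ given by \eqref{EqDirection}. Neither $n$ nor the plane $U$ involves $f_1$. Since $f_1\times n\in U$ identically in $f_1$, we have $U=n^\perp$. So $n$ is parallel to the cross product of the two vectors $w_s$ that span $U$. By (G2), $n$ cannot be built from agent 2. This excludes $(2,4,0)$, and in the case $(2,5,1)$ it shows that $a$ belongs to agent 1.

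Now $n=a\times d$ and $U=\spn(a,d)$. A gyroscope vector $w_s$ lies in this plane only if $w_s\parallel a$. A camera vector $w_s$ lies in it only if $k_s\parallel a$. Two channels of the same kind cannot both be aligned with $a$, so agent 1 has one of each. Thus $m_1=\mu a$ and $c_1=\gamma n$ with $\mu,\gamma\in M$ and $\deg\mu\le q-1$. Equation \eqref{EqM1} becomes
\begin{equation}\label{EqAligned}
\mu'a+\mu a'+\gamma\,d\times n=f_1\times p+\sigma\psi\,d .
\end{equation}
If $q=0$, then $\mu=0$ and $\sigma=0$, and we get $d\cdot(f_1\times n)=0$, which is false. So $q\ge1$. Let $v_1$ and $\mu_0$ be the coefficients of $\psi^{(q-1)}$ in $p$ and $\mu$, and write $v=\kappa n$ with $\kappa\neq0$. We have $a\cdot v_1=0$. The terms of degree $q+1$ in \eqref{EqDP} give
\[
d\cdot v_1=-2\,d\cdot v'=2\kappa\,d'\cdot n .
\]
Take the scalar product of \eqref{EqAligned} with $d$ in degree $q$, and with $n$ in degree $q-1$. Since $v_1\times n=(d\cdot v_1)a$, this gives
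\[
\mu_0\,(a\cdot d)=\kappa\,d\cdot(f_1\times n),\qquad
\mu_0\,(a'\cdot n)=f_1\cdot(v_1\times n)=2\kappa\,(f_1\cdot a)(d'\cdot n).
\]
Eliminating $\mu_0$ and cancelling $\kappa$, we obtain
\[
(a'\cdot n)\ d\cdot(f_1\times n)=2\,(a\cdot d)(f_1\cdot a)(d'\cdot n).
\]
The right side depends on $d'$ and the left side does not. This contradiction completes the proof.
\end{proof}

\subsection{Indistinguishable motions}

Let $Y\subset K$ be the $\R$-algebra generated by all $y_s^{(j)}$ with $s\in S$ and $j\ge0$. Let $F_0$ be its field of fractions. The next lemma is a standard realization argument; we include the proof because we need real motions.

\begin{lemma}\label{LemReal}
If $K$ is differentially algebraic over $F_0$, then every $\xi\in\cP$ that is transcendental over $F_0$ is unobservable.
\end{lemma}

\begin{proof}
By (D1), $K$ is a finitely generated field extension of $F_0$. Choose a transcendence basis $\eta=(\eta_1,\dots,\eta_r)$ with $\eta_1=\xi$. Choose a primitive element $\zeta$ of $K$ over $F_0(\eta)$, with monic minimal polynomial $\Pi$, and write $\Pi_\zeta\neq0$ for the derivative of this polynomial at $\zeta$.

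Clearing denominators, we find a nonzero $H\in Y[\eta]$ such that $\Pi$ has coefficients in $Y[\eta,1/H]$ and the ring
\[
\cA=Y[\eta,1/H][\zeta]\ \cong\ Y[\eta,1/H][T]/(\Pi)
\]
contains $\eta'$, $1/\Pi_\zeta$, the entries of $Q_1,Q_2,d,f_1$, and the inverses of $|d|^2$ and of the camera denominators. Differentiating $\Pi(\zeta)=0$ shows that $\zeta'\in\cA$. So $\cA$ is a differential ring. Choose $0\ne\Delta\in\cP$ with $\cA\subset\cP[1/\Delta]$.

Take a motion on $I=[t_A,t_B]$ along which $\Delta$ has no zero. The elements of $\cA$ become smooth functions on $I$, and $H$ and $\Pi_\zeta$ have no zero. Keep the functions $y_s(t)$ fixed. By the implicit function theorem and compactness, the simple root $\zeta(t)$ of $\Pi$ continues to a smooth real root $Z(t,\hat\eta)$ in a tube around the graph of $\eta(t)$. The expression of $\eta'$ as an element of $\cA$ then defines an ordinary differential equation in this tube, and $\eta(t)$ is one of its solutions. Change the initial value $\eta_1(t_A)$ by any sufficiently small amount. The new solution $\hat\eta$ exists on all of $I$ and depends smoothly on the change.

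The assignments $y_s^{(j)}\mapsto y_s^{(j)}(t)$, $\eta\mapsto\hat\eta(t)$ and $\zeta\mapsto Z(t,\hat\eta(t))$ define a ring homomorphism $\cA\to C^\infty(I)$. It commutes with differentiation on $Y$ and on $\eta$ by construction. It does so on $\zeta$ because $\Pi(\zeta)=0$ and $\Pi_\zeta$ is invertible. Hence it preserves every differential polynomial identity in $\cA$. The images of $Q_1,Q_2,d,f_1$ therefore form a motion with the original channel values $y_s(t)$, and with $\xi=\hat\eta_1$.
\end{proof}

We can now finish the proof of Theorem \ref{ThmMain}. First let $S$ have twelve channels with $N_a\ge4$, so that $N_\theta\le8$. By Lemmas \ref{LemNoP} and \ref{LemPzero}, identity \eqref{EqRelation} has only the zero solution when $(\rho,\sigma)=(0,0)$, and no solution otherwise. By (D2), this has three consequences.

\begin{itemize}
\item The twelve channels are differentially independent. So $K$ is differentially algebraic over $F_0$.
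\item The differential $\delta|R|^2=2d\cdot\delta d$ is not in the span of the $\delta y_s^{(j)}$. So $|R|^2$ is transcendental over $F_0$.
\item The differential $d\cdot(\varphi_2-\varphi_1)$ is not in that span. Since $[\varphi_2-\varphi_1]_\times=Q_1\,\delta O\,Q_2^T$, some entry of $O$ is transcendental over $F_0$.
\end{itemize}

By Lemma \ref{LemReal}, both $|R|^2$ and some entry of $O$ are unobservable for these suites.

Next let $N_a=4$ and $N_\theta=10$. This suite contains one of the previous kind, so $K$ is differentially algebraic over $F_0$. Lemma \ref{LemNoP} and \eqref{EqDP} exclude a solution with $\rho=1$. Hence $|R|^2$ is transcendental over $F_0$, and it is unobservable.

Unobservability passes to smaller suites. A suite that violates \eqref{EqCondition} and has $N_\theta\le8$ is contained in a suite of twelve channels with $N_a\ge4$. A suite that violates \eqref{EqCondition} and has $N_\theta\ge9$ has $N_a\le4$, so it is contained in a suite with $N_a=4$ and $N_\theta=10$. This proves (b) and the second half of (c). \qed

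\end{document}
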